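\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{definition}{Definition}

\newcommand{\En}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\PD}{\mathcal{P}}
\newcommand{\Val}{\mathcal{V}}
\newcommand{\inner}[1]{\left\langle #1\right\rangle}
\newcomm{}
\newcommand{\avg}{\operatorname{avg}}

\begin{document}
\setlength{\parskip}{2mm}
\setlength{\parindent}{0pt}

\title{Online Learning: The Value of an Arbitrary Restriction}
\author{Claude}
\date{Autonomous unpublished manuscript}
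\maketitle

\begin{abstract}
A restriction on the adversary in online learning may be stochastic or deterministic, and may depend on the past in any way. Symmetrization bounds the minimax regret under such a restriction from above, but the bound can be of order $\sqrt T$ when the regret is constant. We identify a quantity that gives bounds on both sides. It compares the variance the adversary can create between two actions with the advantage it must concede in doing so. For every restriction and every class of $N$ bounded losses, this critical radius determines the minimax regret on the worst window of rounds, up to a factor $O(\log N)$ and an additive constant. We use it to classify constrained adversaries. For every time-invariant system of convex quadratic constraints we find the fixed-horizon value up to logarithmic factors: it depends only on the diagonals of the quadratic forms, and a burst of white noise attains it. Without knowing the constraint, the player can obtain the guarantee of optimistic learning for linear hints that look into the \emph{future}, and has small regret whenever the losses are quiet in a single band of frequencies. For finite-state adversaries the windowed value is either bounded or of order $\sqrt T$, and linear programming decides which.
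\end{abstract}

\section{Introduction}
\label{sec:intro}

Rakhlin, Sridharan and Tewari \cite{RST11} proposed a single model for the assumptions that lie between i.i.d.\ and worst-case data. On each round the adversary draws its move from a distribution in a prescribed set, which may depend on the earlier moves. Extending \cite{AABR09}, they showed that the minimax regret is
\begin{align}
\label{eq:dual}
\Val_T=\sup_{\mathbf p}\ \En\left[\sum_{t=1}^T\inf_{f_t\in\F}\En_{t-1}f_t(x_t)-\inf_{f\in\F}\sum_{t=1}^Tf(x_t)\right],
\end{align}
where $\mathbf p$ ranges over the permitted processes. They bounded \eqref{eq:dual} by a distribution-dependent Rademacher complexity. They proved matching lower bounds for supervised learning with restrictions that ignore the history. The basic question of the model is how much a given restriction is worth to the player. For restrictions with memory, including their constrained adversaries, that question remained open.

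Later work has followed two main lines. One concerns restrictions without memory: smoothed adversaries \cite{HRS24,BDGR22}, general sets of distributions for classification \cite{BK25,BSR26}, and convex sets of distributions for prediction with expert advice \cite{BNR23}. The other concerns regular individual sequences. There the regret is bounded by the variance of the losses \cite{HK10}, by their variation \cite{Chiang12,SL14}, or more generally by
\begin{align}
\label{eq:optimism}
\Big(\sum_{t}\|x_t-M_t\|^2\Big)^{1/2}
\end{align}
for a hint $M_t$ computed from the past \cite{RS13}. These bounds suggest that a constraint is worth as much as it helps to predict the next move.

We show that it can be worth far more. Symmetrization begins by replacing each $f_t$ in \eqref{eq:dual} with the comparator, and so discards whatever the player gains by changing actions. Under a constraint with memory, a surprise on one round may force predictable moves on later rounds, and the player can use those to win back the loss. What matters is how much surprise the adversary can produce before it has to repay.

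Our main result, Theorem~\ref{thm:main}, makes this into a two-sided bound for every restriction. The relevant quantity involves only two actions at a time and is additive over rounds, so it can be computed in cases where \eqref{eq:dual} is out of reach. For instance, suppose that the output of a causal filter is bounded,
\[
\big|a_0x_t+a_1x_{t-1}+a_2x_{t-2}+\cdots\big|\le1\qquad\text{on every round.}
\]
The slowly changing adversary of \cite{RST11} is a filter with two coefficients. Solving for $x_t$ gives a hint, and \eqref{eq:optimism} becomes $\sqrt T/|a_0|$. We prove that for every filter the value is, up to logarithmic factors and terms,
\[
\max_{n\le T}\ \sqrt{\frac{n}{\max\{1,\ a_0^2+\cdots+a_{n-1}^2\}}}\ .
\]
An analogous formula holds for every time-invariant system of convex quadratic constraints. It follows that every exponent between $0$ and $1/2$ occurs. We also obtain a regret bound for individual sequences in which the hint in \eqref{eq:optimism} may be a linear function of both past and future moves, chosen in hindsight. We know of no earlier matching bounds for these classes of constraints.

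Several ingredients have precedents. Our criterion is an amortized form of the Bernstein condition, which is the standard route to fast rates on stochastic data \cite{BM06,EGMRW15,KGE16}. Here it is required only in total over a stretch of rounds, and we prove that it is necessary as well. The upper bound uses a relaxation in the sense of \cite{RSS12}. The relaxation carries a bounded process of remaining variance, as Bellman-function proofs of the Carleson embedding theorem do \cite{NT97}. Our analysis of filters uses the two-phase argument behind Burkholder's weak-type inequality \cite{Burkholder91}, and Burkholder's method was brought to online learning in \cite{FRS17}. Higher differences of loss sequences and their Fourier transforms appear in the study of self-play \cite{DFG21}.

The results have limits. The general characterization concerns the game in which the adversary also chooses the window of rounds on which regret is measured. It covers finite classes, with a gap of $\log N$, and the Euclidean ball, with a gap of $\log T$. All upper bounds apply to the fixed-horizon value \eqref{eq:dual}, and for quadratic constraints so do the lower bounds. Outside the finite-state case we make no claim about computation.

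Section~\ref{sec:value} defines the game. Section~\ref{sec:radius} introduces the critical radius and states the characterization, and Section~\ref{sec:tools} develops tools for bounding the radius. Section~\ref{sec:quadratic} treats quadratic constraints, Section~\ref{sec:blind} treats unknown constraints, and Section~\ref{sec:finite} treats finite-state adversaries. The longer proofs are in the Appendix. The letters $c,C$ denote positive universal constants that may change from line to line.

\section{Value of the Game}
\label{sec:value}

We consider two kinds of games. In a \emph{finite game}, $\F\subset[-1,1]^\X$ has $N\ge2$ elements. The \emph{experts game} is the case where $\X=[-1,1]^N$ and $\F$ consists of the coordinates $x\mapsto x(i)$. In the \emph{ball game}, $\F$ and $\X$ are the unit ball of a Euclidean space of any finite dimension, and $f(x)=\inner{f,x}$. Put
\[
\Lambda=1+10\log N\quad\text{in a finite game},\qquad\Lambda=2+\tfrac12\log T\quad\text{in the ball game}.
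\]

Following \cite{RST11}, a \emph{restriction} assigns to every history $x_{1:t-1}$ with $t\le T$ a convex set $\PD_t(x_{1:t-1})$ of distributions on $\X$. To avoid questions of measurability we take the distributions to be finitely supported. This covers every restriction on a finite $\X$. It also covers every \emph{deterministic constraint}, for which $\PD_t$ consists of all finite mixtures of the permitted moves. A history is \emph{legal} if the adversary can produce it with positive probability.

On round $t$ the player chooses a distribution $q_t$ on $\F$, the adversary chooses $p_t\in\PD_t(x_{1:t-1})$, and a move $x_t\sim p_t$ is revealed. The player is charged $\En_{f\sim q_t}f(x_t)$. If $\PD_t$ is empty, play ends. We write $\Val_T$ for the minimax expected regret over the whole game.

\begin{definition}
In the \emph{windowed game} the adversary announces a legal history $x_{1:s}$, play continues from there, and the adversary may stop at any time $\tau\le T$. The payoff is the regret on rounds $s+1,\ldots,\tau$. Its minimax expected value is denoted by $\Val^*_T$.
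\end{definition}

Clearly $\Val_T\le\Val^*_T$ and $\Val_T^*\ge0$. The two values can differ. A restriction may allow coin flips for $T/2$ rounds and then prescribe an alternating sequence, on which the player beats every fixed action by a linear margin. The windowed value does not let the second half conceal the first.

\begin{definition}
An \emph{excursion} is a legal history $x_{1:s}$ together with a rule that, given the adversary's moves so far, either stops or selects $p_t\in\PD_t(x_{1:t-1})$. We write $\tau\ge s$ for the time at which it stops. Sums without limits run over $s<t\le\tau$.
\end{definition}

Let $\phi(p)=\min_{f\in\F}\En_{x\sim p}f(x)$. In a finite game, associate with each pair $f,g\in\F$ the quantities
\[
y_t=\frac{f(x_t)-g(x_t)}2,\qquad c_t=\En_{x\sim p_t}\frac{f(x)+g(x)}2-\phi(p_t).
\]
Thus $c_t$ is the advantage over the pair that the adversary concedes on round $t$. In the ball game put $y_t=x_t$ and $c_t=-\phi(p_t)$, and ignore all references to pairs. In both cases write
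\[
m_t=\En_{t-1}y_t,\qquad Q=\En\sum\|y_t\|^2,\qquad\Gamma=\En\sum c_t,
\]
where $\En_{t-1}$ is the expectation given $x_{1:t-1}$. Note that $\|y_t\|\le1$ and $\|m_t\|\le c_t$.

\begin{lemma}
\label{lem:weak}
Every pair and every excursion satisfy $\En\|\sum y_t\|\le\Val_T^*+\Gamma$.
\end{lemma}
\begin{proof}
Against the excursion, any player has expected loss at least $\En\sum\phi(p_t)$. In a finite game the better of $f$ and $g$ has loss $\sum\frac{f(x_t)+g(x_t)}2-|\sum y_t|$. In the ball game the best action has loss $-\|\sum y_t\|$.
\end{proof}

\section{The Critical Radius}
\label{sec:radius}

\begin{definition}
The \emph{critical radius} $r^*$ of a game and a restriction is the least $r\ge1$ such that every pair and every excursion satisfy
\begin{align}
\label{eq:radius}
Q\le r^2+r\,\Gamma .
\end{align}
\end{definition}

Always $r^*\le\sqrt T$. Informally, the adversary may create variance $r^2$ between two actions for free, and each further $r^2$ costs it $r$. The payment need not be made on the round on which the variance is created.

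\begin{theorem}
\label{thm:main}
For every finite game or ball game and every restriction,
\[
\frac{r^*-10}{20}\ \le\ \Val^*_T\ \le\ \Lambda\,r^* .
\]
More generally, let $r\ge1$ and $b\ge0$. If every pair and every excursion satisfy
\begin{align}
\label{eq:radius_b}
Q\le r^2+r\,\Gamma+b\,\En(\tau-s),
\end{align}
then $\Val^*_T\le\Lambda r+bT/r$. Under a deterministic constraint, one strategy achieves this upper bound on every legal sequence.
\end{theorem}

The strategy comes from exponential weights over \emph{pairs} of actions. The weight of a pair is raised by a bounded factor that records how much unpaid variance the adversary can still create between its members.

The lower bound uses only Lemma~\ref{lem:weak}. So, whatever the restriction, an adversary that can force regret $v$ against the best of $N$ actions can force regret $cv/\log N-C$, on some window, against the better of two actions named in advance. The theorem also applies to an infinite class with a $1/T$-net of size $N$ in the supremum norm, since passing to the net changes the value by at most $1$.

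\begin{example}[The factor $\log N$ is needed]
In the experts game, require each coordinate to take values in $\{-1,1\}$ and to be nondecreasing in time. For a given pair, let $t_0$ be the first round with $y_{t_0}\neq0$. After $t_0$ one of the two coordinates stays at $1$, so $y_t$ has a known sign and $\En_{t-1}y_t^2\le|m_t|$. Hence $r^*=1$. Yet the adversary forces regret $\lfloor\log_2N\rfloor$ in that many rounds, by repeatedly moving a random half of the remaining coordinates to $1$.
\end{example}

\begin{example}[Symmetrization is not tight]
\label{ex:alternating}
Let $u_1,u_2,\ldots$ be unit vectors. In the experts game, require $\|\sum_{j\le t}x_j(i)u_j\|\le D$ for all $i$ and $t$. Then $Z_t=\sum_{j\le t}y_ju_j$ has norm at most $D$, and
\[
y_t^2=\|Z_t\|^2-\|Z_{t-1}\|^2-2y_t\inner{Z_{t-1},u_t}.
\]
Therefore $Q\le D^2+2D\Gamma$ and $\Val_T\le\Lambda\max\{1,2D\}$.

Take $u_t=(-1)^t$ and $D=1/2$. The constraint permits $x_t=(z_t+z_{t-1})/2$ for arbitrary $z_t\in[-1,1]^N$ with $z_0=0$. If the $z_t$ have independent random signs, each coordinate of each move has conditional variance $1/4$. The tangent-sequence bound of \cite[Theorem 3]{RST11} is then $\Omega(\sqrt T)$ for every centering, and so is \eqref{eq:optimism} for every hint. The value is at most $1+10\log N$. This special case is essentially alternating regret, for which rates of order $T^{1/3}$ were proved in \cite{Cevher23,HLLZ25}. We use it as an illustration and claim no priority for it.
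\end{example}

\section{Analyzing the Critical Radius}
\label{sec:tools}

To bound $r^*$ we construct a gambler who bets on $y_t$ with bounded stakes and whose winnings grow with $\sum\|y_t\|^2$ on every legal sequence. Since a bounded stake gains only $O(c_t)$ in expectation, this leads to \eqref{eq:radius}.

A \emph{filter} is a sequence $a=(a_0,a_1,\ldots)$ of vectors in a Euclidean space, possibly scalars. We set $a_k=0$ for $k<0$ and extend finite filters by zeros. For a sequence $y$ of scalars or vectors, define
\[
(a*y)_t=\sum_{j\ge1}a_{t-j}\,y_j^\top,\qquad\|a\|_{(n)}=\Big(\sum_{k<n}\|a_k\|^2\Big)^{1/2}.
\]
Matrices carry the Frobenius norm. A \emph{block of scale $n$} consists of $2n$ consecutive rounds. The next lemma is deterministic.

\begin{lemma}
\label{lem:block}
Fix a block $I$ of scale $n$ with first half $I'$, a filter $a$ with $\|a\|_{(n)}>0$, and $\theta\ge1$. There are stakes $v_t$, $t\in I$, each depending only on $y_{1:t-1}$ and of norm at most $6$, such that every sequence with $\|y_t\|\le1$ satisfies
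\[
\theta\sum_{t\in I}\inner{v_t,y_t}\ \ge\ \min\Big\{\theta^2,\sum_{t\in I'}\|y_t\|^2\Big\}-\frac{9}{\|a\|_{(n)}^2}\sum_{t\in I}\|(a*y)_t\|^2 .
\]
\end{lemma}

No stability or decay is assumed of the filter. We call $\sum_{t\in I}\inner{v_t,y_t}$ the \emph{gain} of the block. During an excursion, a \emph{track} is a sequence of disjoint blocks, each opened at a stopping time. A block is \emph{finished} if it ends by time $\tau$. A track has at most one unfinished block.

\begin{lemma}
\label{lem:track}
The expected total gain of the finished blocks of a track is at most $12\sqrt Q+6\Gamma$.
\end{lemma}
\begin{proof}
Put $v_t=0$ outside the blocks. The total gain of the finished blocks is a partial sum of the terms $\inner{v_t,y_t}$. It is therefore at most
\[
\max_{t'\le\tau}\Big|\sum_{s<t\le t'}\inner{v_t,y_t-m_t}\Big|+6\sum\|m_t\|.
\]
Apply Doob's $L_2$ inequality to the first term.
\end{proof}

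\begin{proposition}
\label{prop:energy}
For every pair, excursion, filter $a$ and integer $n$ with $\|a\|_{(n)}>0$,
\[
Q\ \le\ 580\,n+24\sqrt n\,\Gamma+\frac{36}{\|a\|_{(n)}^2}\,\En\sum\|(a*y)_t\|^2 .
\]
\end{proposition}
\begin{proof}
Open blocks of scale $n$ at times $s,s+n,s+2n,\ldots$, with $\theta=\sqrt n$. They form two tracks. The first halves of the finished blocks cover all but at most $2n$ rounds of the excursion. Lemmas~\ref{lem:block} and~\ref{lem:track} give
\[
Q\le2n+2\sqrt n\,\big(12\sqrt Q+6\Gamma\big)+18\,\|a\|_{(n)}^{-2}\,\En\sum\|(a*y)_t\|^2 .
\]
Now use $24\sqrt{nQ}\le Q/2+288n$.
\end{proof}

\section{Quadratically Constrained Adversaries}
\label{sec:quadratic}

In this section the game is the experts game or the ball game. A condition on sequences is imposed on each coordinate in the former, and on the sequence of vectors in the latter. The adversary may play any prefix of a sequence in $\X^T$ that satisfies it. Our conditions are convex and symmetric, so the sequence $y$ of any pair satisfies them too.

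Since $\|(a*y)_t\|^2=\sum_{j,k}\inner{a_j,a_k}\inner{y_{t-j},y_{t-k}}$, every positive semidefinite quadratic form in the present and past moves comes from a filter. Bounds on differences of any order, on deviations from a moving average, on the energy in a sliding window and on running Fourier coefficients are all of the following kind.

\begin{theorem}
\label{thm:quadratic}
Let $\A$ be a finite nonempty set of filters, and require $\|(a*x)_t\|\le1$ for all $a\in\A$ and $t\le T$. Define
\[
\sigma_n=\frac1{\max\{1,\ \max_{a\in\A}\|a\|_{(n)}\}},\qquad\rho=\max_{n\le T}\ \sigma_n\sqrt n .
\]
Then
\[
\frac{c\,\rho}{\sqrt{\log(eT|\A|)}}\ \le\ \Val_T\ \le\ \Val^*_T\ \le\ C\Lambda\,(1+\rho)\log^{3/2}(eT).
\]
\end{theorem}

The number $\|a\|_{(n)}^2$ is the sum of the first $n$ diagonal entries of the quadratic form. The off-diagonal entries, which express all the dependence between rounds, do not enter $\rho$. The lower bound is attained by an adversary that plays zero until the last $n$ rounds and then plays independent signs, of amplitude $\sigma_n$ up to the logarithm. The paper \cite{RST11} asks when one adversary is more powerful than another. Within this class, up to logarithms, the stronger adversary is the one that admits a burst of white noise of larger energy.

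\begin{example}
Let $|a_k|=(k+1)^{-\alpha}$ with $0\le\alpha<1/2$. Then $\|a\|_{(n)}$ is of order $n^{1/2-\alpha}$, so $\Val_T=T^{\alpha+o(1)}$ for fixed $N$, whatever the signs of the $a_k$. The hint obtained by solving for $x_t$ gives only $\sqrt T$.
\end{example}

For a single cumulative budget, the answer with a fixed number of experts is exact up to constants.

\begin{theorem}
\label{thm:budget}
Let $a$ be any filter and $B>0$. Require $\sum_{t=1}^T\|(a*x)_t\|^2\le B$, and define
\[
\rho=\max_{n\le T}\ \min\Big\{\sqrt n,\ \frac{\sqrt B}{\|a\|_{(n)}}\Big\}.
\]
Then $c\,\rho\le\Val_T\le\Val_T^*\le C\Lambda(1+\rho)$.
\end{theorem}

For example, take $a_k=(-1)^k$ and $B=T$, so that the alternating partial sums are bounded in mean square. For fixed $N$ the value is $\Theta(T^{1/4})$.

For short filters, the second part of Theorem~\ref{thm:main} gives the usual dependence on the number of experts in the leading term.

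\begin{corollary}
\label{cor:pointwise}
If $\|(a*x)_t\|\le\delta$ is required on every round, then for every $n$ with $\|a\|_{(n)}>0$,
\[
\Val_T\le C\left(\frac{\delta\sqrt{\Lambda T}}{\|a\|_{(n)}}+\Lambda\sqrt n\right).
\]
\end{corollary}
\begin{proof}
By Proposition~\ref{prop:energy}, inequality \eqref{eq:radius_b} holds with $b=36\delta^2/\|a\|_{(n)}^2$ and any $r\ge25\sqrt n$. Choose $r=\max\{25\sqrt n,\sqrt{bT/\Lambda}\}$.
\end{proof}

With $a=(1,-1)$, the leading term in the experts game is the rate $\delta\sqrt{T\log N}$ of \cite[Proposition 13]{RST11}. For differences of order $k$ we have $\|a\|_{(k+1)}^2=\binom{2k}k$, and the leading term is $k^{1/4}2^{-k}\delta\sqrt{T\log N}$. This is exponentially smaller in $k$ than the bound \eqref{eq:optimism} for polynomial extrapolation.

\section{Unknown Constraints}
\label{sec:blind}

So far the player has known the restriction. We now show that in the experts game it need not know the filter, its length, or the budget.

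\begin{theorem}
\label{thm:blind}
In the experts game there is a strategy, depending only on $N$ and $T$, whose regret on every sequence is at most
\[
C\log N\ \min_{k\le T}\ \min_{a\in\reals^k,\ \|a\|=1}\left\{\max_{i\le N}\Big(\sum_{t=k}^T\big(a*x(i)\big)_t^2\Big)^{1/2}+\sqrt k\,\log(eT)\right\}.
\]
\end{theorem}

For two experts with losses $\pm y_t$, the minimum over $a$ of the first term is the least singular value of the Hankel matrix of $y$ with $k$ columns. The bound \eqref{eq:optimism} with the best autoregressive hint is the same minimum with the normalization $a_0=1$ in place of $\|a\|=1$, and so is never smaller. A term of order $\sqrt k$ is necessary, because every sequence of length $2k-2$ is annihilated by some filter of length $k$.

The first part of the next corollary says that a linear hint may look ahead. The second says that regret is governed by the floor of the spectrum.

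\begin{corollary}
\label{cor:blind}
The strategy of Theorem~\ref{thm:blind} has both of the following guarantees.
\begin{enumerate}
\item For all $k<T/2$ and all hints $M_t=\sum_{0<|j|\le k}b_jx_{t+j}$ with real coefficients, its regret is at most
\[
C\log N\left(\max_i\Big(\sum_{t=k+1}^{T-k}\big(x_t(i)-M_t(i)\big)^2\Big)^{1/2}+\sqrt{k+1}\,\log(eT)\right).
\]
\item Suppose $|\sum_{t=1}^Tx_t(i)e^{\mathrm i\omega t}|\le\beta$ for every $i$ and every $\omega$ in some band $[\omega_0-\Delta,\omega_0+\Delta]$, where $0<\Delta\le\pi$. Then its regret is at most $C\log N\,\big(\beta+\Delta^{-1/2}\log^{3/2}(eT)\big)$.
\end{enumerate}
\end{corollary}
\begin{proof}
For the first part, $x_t-M_t=(a*x)_{t+k}$ for a filter of length $2k+1$ with $a_k=1$. Hence $\|a\|\ge1$.

For the second, let $j=\lceil\log_2(2T)\rceil$ and $n=\lceil2\pi/\Delta\rceil$. Take the $j$-fold convolution of the uniform distribution on $\{0,\ldots,n-1\}$ and multiply its $t$-th entry by $e^{-\mathrm i\omega_0t}$. This complex filter $a$ has length $k\le jn$ and $\|a\|^2\ge1/k$. Outside the band its Fourier transform has modulus at most $(n\sin(\Delta/2))^{-j}\le1/T$. If $k>T$, the claim follows from Theorem~\ref{thm:blind} with the filter $(1)$. Otherwise Parseval's identity gives
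\[
\|a*x(i)\|^2\le\beta^2\|a\|^2+1/T\le(\beta^2+1)\|a\|^2 .
\]
Use whichever of the real and imaginary parts of $a$ has the larger norm.
\end{proof}

\section{Finite-State Adversaries}
\label{sec:finite}

Consider a finite game on a finite set $\X$. A \emph{finite-state restriction} has a finite set of states $\Z$, an initial state, a transition map $\Z\times\X\to\Z$, and a nonempty polytope $\PD(z)$ of permitted distributions for each state. We assume that every state is reached by some legal history. Markov sources, forbidden patterns and budgets over sliding windows are examples.

\begin{definition}
A \emph{standing tie} consists of $f,g\in\F$, a choice of $p_z\in\PD(z)$ for each state, and a stationary distribution $\lambda$ of the resulting Markov chain, with two properties. Both $f$ and $g$ minimize the expected loss under $p_z$ whenever $\lambda_z>0$. Moreover, $f(x)\ne g(x)$ with positive probability when $z\sim\lambda$ and $x\sim p_z$.
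\end{definition}

\begin{theorem}
\label{thm:finite}
Fix the game and a finite-state restriction. If there is a standing tie, then $\Val^*_T=\Theta(\sqrt T)$. Otherwise $\sup_T\Val_T^*<\infty$. The alternative can be decided by $N^2$ linear programs.
\end{theorem}

Thus the intermediate exponents of Section~\ref{sec:quadratic} cannot be produced by a finite-state restriction.

\begin{remark}
For a given horizon, the function $U_{fg}$ in the proof of Theorem~\ref{thm:main} depends on the history only through the state and the time. The concession $c_t$ is convex and piecewise linear in $p_t$, so each step of the backward recursion for $U_{fg}$ is a linear program. Trying $r=1,2,4,\ldots$ finds $r^*$ within a factor of two using $O(N^2|\Z|T\log(eT))$ linear programs. The strategy then needs one linear program per round, and has regret $O((1+\Val_T^*)\log N)$. Direct backward induction on the game would track an $N$-dimensional vector of cumulative losses.
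\end{remark}

\appendix
\section*{Appendix}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:main}}]
\emph{Lower bound.} Let $v=\Val_T^*$ and $R=2v+1$. Fix a pair and an excursion. Cut the excursion into pieces, ending a piece when the sum of its $y_t$ first has norm at least $R$, or at time $\tau$. Let $K$ be the number of pieces. Conditionally on the history at its start, each piece is an excursion. Every piece but the last has a sum of norm at least $R$. Summing Lemma~\ref{lem:weak} over the pieces gives
\[
R\,(\En K-1)\le v\,\En K+\Gamma,\qquad\text{so}\qquad\En K\le2+2\Gamma/R .
\]
Let $S_t$ be the running sum within a piece. Then $\|y_t\|^2=\|S_t\|^2-\|S_{t-1}\|^2-2\inner{S_{t-1},y_t}$. Here $\|S_{t-1}\|\le R$, and the final sum has norm at most $R+1\le2R$. Therefore
\[
Q\le4R^2\,\En K+2R\Gamma\le8R^2+10R\Gamma .
\]
It follows that $r^*\le10R=20v+10$.

\emph{Upper bound.} Assume \eqref{eq:radius_b}. For a legal history $h$, let $U_{fg}(h)$ be the supremum of
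\[
\En\sum\big(\|y_t\|^2-b-rc_t\big)
\]
over the excursions that start at $h$. Then $0\le U_{fg}\le r^2$. Fix a permitted distribution $p$ for the next move $x$. We drop the time index, mark by a prime the value of a quantity after this move, and write $\En$ for the expectation over $x\sim p$. Playing $p$ and then continuing nearly optimally shows that
\begin{align}
\label{eq:bellman}
\En U_{fg}'-U_{fg}\le b+rc-\En\|y\|^2 .
\end{align}

Let $L_f$ be the loss of $f$ since the start of the window. We will construct a potential $\Phi$ that starts at no more than $\Lambda r$, always satisfies $\Phi\ge-\min_fL_f$, and obeys
\begin{align}
\label{eq:admissible}
\phi(p)+\En\Phi'\le\Phi+b/r\qquad\text{for every permitted }p.
\end{align}
This suffices. The mean losses under $p$, together with $\En\Phi'$, range over a bounded convex subset of a finite-dimensional space. By the minimax theorem, the player has a move whose expected loss plus $\En\Phi'$ is at most $\Phi+b/r$ for all permitted $p$ at once. The player's cumulative loss plus $\Phi$, minus $b/r$ per round, is then a supermartingale, and the regret bound follows. Under a deterministic constraint all legal point masses are permitted, so this process is nonincreasing on every legal sequence.

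\emph{The potential for a finite game.} Let $\kappa=1/5$ and $\eta=\kappa/(2r)=1/(10r)$. Put
\[
u_{fg}=\frac{U_{fg}}{r^2}\in[0,1],\qquad G_{fg}=1+\kappa\Big(u_{fg}-\frac{u_{fg}^2}4\Big),\qquad\Phi=\frac1{2\eta}\log\sum_{f,g\in\F}e^{-\eta(L_f+L_g)}G_{fg}.
\]
Since $1\le G_{fg}\le1+\kappa$, we have $\Phi\ge-\min_fL_f$, and initially $\Phi\le10r\log N+r$.

Let $\mu$ be the distribution on $\F$ with $\mu_f\propto e^{-\eta L_f}$, and let $\avg$ denote the average over $(f,g)\sim\mu\times\mu$. We omit the subscripts $f,g$. Put $\bar x=\sum_f\mu_ff(x)$ and $\xi=\eta(2\bar x-f(x)-g(x))$, so that $|\xi|\le1$. Then
\begin{align}
\label{eq:increment}
\Phi'-\Phi=-\bar x+\frac1{2\eta}\log\frac{\avg(e^\xi G')}{\avg G}\le-\bar x+\frac{\avg(e^\xi G'-G)}{2\eta\avg G}.
\end{align}
With $\Delta=u'-u$ we have
\begin{align*}
(e^\xi-1)G&\le G\xi+(1+\kappa)\xi^2,\\
G'-G&=\kappa(1-u/2)\Delta-\kappa\Delta^2/4,\\
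(e^\xi-1)(G'-G)&\le2\kappa|\xi||\Delta|\le4\kappa\xi^2+\kappa\Delta^2/4 .
\end{align*}
Adding the three lines gives
\[
e^\xi G'-G\le G\xi+2\xi^2+\kappa(1-u/2)\Delta .
\]
We bound the expectations of the three terms. Let $\bar c=\En\bar x-\phi(p)$. Then $\En\xi=2\eta(\bar c-c)$. Since $c\ge0$ and $G\ge1$,
\[
G\,\En\xi\le2\eta\bar c\,G-\kappa c/r .
\]
For each $x$, both $\avg\xi^2/(2\eta^2)$ and $2\avg y^2$ equal the variance of $f(x)$ under $f\sim\mu$. Hence
\[
2\avg\xi^2=2\kappa^2r^{-2}\avg y^2 .
\]
By \eqref{eq:bellman} and $1/2\le1-u/2\le1$,
\[
\kappa(1-u/2)\,\En\Delta\le\frac{\kappa b}{r^2}+\frac{\kappa c}r-\frac{\kappa\,\En y^2}{2r^2}.
\]
The terms in $c$ cancel. The terms in $y^2$ have a nonpositive sum because $2\kappa^2\le\kappa/2$. Thus
\[
\En\avg(e^\xi G'-G)\le2\eta\bar c\avg G+\kappa b/r^2 .
\]
Substituting in \eqref{eq:increment} yields $\En\Phi'-\Phi\le-\En\bar x+\bar c+b/r$, which is \eqref{eq:admissible}.

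\emph{The potential for the ball game.} Let $S$ be the sum of the moves since the start of the window. Put $Y=\|S\|^2+U+r^2$, which lies in $[r^2,T^2+2r^2]$, and
\[
\Phi=F(Y),\qquad F(Y)=\sqrt Y+\frac r4\log\frac{T^2+2r^2}Y .
\]
Then $\Phi\ge\|S\|=-\min_fL_f$, and initially $\Phi\le\sqrt2\,r+\frac r4\log(T^2+2)\le\Lambda r$. On $[r^2,\infty)$ the function $F$ is concave, with derivative $(2\sqrt Y-r)/(4Y)\in(0,1/r]$. By \eqref{eq:bellman},
\[
\En Y'-Y\le2\inner{S,m}+r\|m\|+b\le(2\sqrt Y+r)\|m\|+b .
\]
Concavity gives $\En\Phi'-\Phi\le\|m\|+b/r$. Since $\phi(p)=-\|m\|$, this is \eqref{eq:admissible}.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:block}}]
Number the rounds of the block $1,\ldots,2n$. Let $Z_t$ be the stack of the $2n$ outputs that the filter would produce in the block if all moves after round $t$ were zero. In particular, $Z_0$ is the contribution of the moves before the block. Then
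\[
Z_t=Z_{t-1}+u_ty_t^\top,\qquad u_t=(a_{j-t})_{j=1}^{2n},\qquad\|u_t\|=\|a\|_{(2n-t+1)} .
\]
Put $w_t=\max\{\|u_t\|,\|a\|_{(n)}\}$ and $w_{2n+1}=\|a\|_{(n)}$. The sequence $w_t$ is nonincreasing, and $w_t=\|u_t\|$ for $t\le n$. Let $\zeta_t=\|Z_t\|/w_{t+1}$. Then
\begin{align}
\label{eq:zeta}
\frac{\|Z_t\|}{w_t}\le\min\{\zeta_t,\ \zeta_{t-1}+1\},\qquad\zeta_{2n}^2=\frac1{\|a\|_{(n)}^2}\sum_{t\in I}\|(a*y)_t\|^2 .
\end{align}

As long as $\zeta_0,\ldots,\zeta_{t-1}$ are all below $\theta$, stake $v_t=-2Z_{t-1}^\top u_t/(\theta w_t^2)$. Its norm is at most $2$, and expanding $\|Z_t\|^2$ gives
\[
\theta\inner{v_t,y_t}=\zeta_{t-1}^2-\frac{\|Z_t\|^2}{w_t^2}+\frac{\|u_t\|^2}{w_t^2}\|y_t\|^2 .
\]
If no $\zeta_t$ reaches $\theta$, then by \eqref{eq:zeta} these terms sum to at least $\sum_{t\le n}\|y_t\|^2-\zeta_{2n}^2$, and we are done.

Otherwise let $t_0\ge0$ be the first index with $\zeta_{t_0}\ge\theta$. By \eqref{eq:zeta}, the gain through round $t_0$ is at least $-(\theta+1)^2/\theta\ge-4\theta$. For $t>t_0$, stake $v_t=-6Z_{t-1}^\top u_t/(\|Z_{t-1}\|w_t)$, or zero if $Z_{t-1}=0$. Convexity of the norm gives
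\[
\inner{v_t,y_t}\ge6\,\frac{\|Z_{t-1}\|-\|Z_t\|}{w_t}\ge6(\zeta_{t-1}-\zeta_t).
\]
The total gain is therefore at least $2\theta-6\zeta_{2n}$, which is at least $\theta-9\zeta_{2n}^2/\theta$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:quadratic}}]
\emph{Upper bound.} Let $D=1+\log_2T$ and $\theta^2=72D\max\{1,\rho^2\}$. The scales we use are the powers of two in $[\theta^2,T]$, of which there are at most $D$. Each such $n$ exceeds $\rho^2$, so $\sigma_n<1$. Hence some $a\in\A$ has $\|a\|_{(n)}^2=\sigma_n^{-2}\ge n/\rho^2$. We apply Lemma~\ref{lem:block} with this filter to all blocks of scale $n$. A finished block has total squared output at most $2n$, so its gain is at least
\begin{align}
\label{eq:gain}
\frac1\theta\min\Big\{\theta^2,\sum_{t\in I'}\|y_t\|^2\Big\}-\frac\theta{4D}.
\end{align}

Fix a pair and an excursion. Put $\tau_0=s$, and let $\tau_{j+1}$ be the first time at which the sum of $\|y_t\|^2$ since $\tau_j$ reaches $\theta^2$. Let $\tau_M$ be the last of these times that occurs by $\tau$. Then
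\begin{align}
\label{eq:pieces}
\sum\|y_t\|^2\le2\theta^2(M+1).
\end{align}
At each time $\tau_j$ and for each scale $n$, open a block of scale $n$, unless one was already opened at a time in $[\tau_j-n,\tau_j)$. Openings of scale $n$ are more than $n$ apart, so the blocks of each scale form two tracks. At most $D(M+1)$ blocks are opened, and at most $2D$ are unfinished.

Call a block of scale $n$ opened at $\tau_j$ \emph{good} if $j<M$ and $\tau_{j+1}\le\tau_j+n$. For a good block the minimum in \eqref{eq:gain} equals $\theta^2$. We claim that there are at least $(M-1)/2$ good blocks.

For $j<M$, let $n_j$ be the least power of two with $n_j\ge\tau_{j+1}-\tau_j$. Then $n_j\ge\theta^2$, and $n_j>T$ for at most one $j$. Assign every other $j$ to the latest block of scale $n_j$ opened at or before $\tau_j$. That block was opened at some $\tau_i\in[\tau_j-n_j,\tau_j]$. It is good: this is clear if $i=j$, and otherwise $\tau_{i+1}\le\tau_j\le\tau_i+n_j$. The times $\tau_j$ assigned to one block of scale $n$ lie in an interval of length $n$ and are more than $n/2$ apart. So there are at most two of them, which proves the claim.

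By \eqref{eq:gain}, the total gain of the finished blocks is at least
\[
\theta\Big(\frac{M-1}2-2D\Big)-\frac{\theta(M+1)}4\ \ge\ \theta\Big(\frac{M+1}4-3D\Big).
\]
Combine this with \eqref{eq:pieces}, and apply Lemma~\ref{lem:track} to the at most $2D$ tracks:
\[
Q\le24\theta^2D+16\theta D\big(12\sqrt Q+6\Gamma\big).
\]
Thus $Q\le C(\theta D)^2+C\theta D\,\Gamma$. It follows that $r^*\le C\theta D\le C(1+\rho)D^{3/2}$, and Theorem~\ref{thm:main} applies.

\emph{Lower bound.} Let $n$ attain $\rho$, and put $\sigma=\sigma_n/\sqrt{8\log(200T|\A|)}$. Define a scalar sequence $y$ that is zero on the first $T-n$ rounds and then equals $\sigma\epsilon_t$, with independent random signs $\epsilon_t$. For $a\in\A$ and $j\le T$, let $Z_t^{a,j}$ be the value that $(a*y)_j$ would take if all moves after round $t$ were zero. As soon as some $\|Z_t^{a,j}\|$ reaches $1/2$, switch to zero for the rest of the game. The increments of $Z^{a,j}$ have norm at most $\sigma\|a\|_{(n)}\le1/2$. So the resulting sequence always satisfies the constraints.

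Before the switch is imposed, each $Z^{a,j}$ is a martingale whose squared increments sum to at most $\sigma^2\|a\|_{(n)}^2$. A Hilbert-space martingale started at zero, with increments bounded by constants $b_t$, reaches norm $u$ with probability at most $2\exp(-u^2/(2\sum b_t^2))$ \cite[Theorem 3.5]{Pinelis94}. By a union bound, the switch occurs with probability at most $1/100$. Khintchine's inequality and the Cauchy--Schwarz inequality now give
\begin{align}
\label{eq:khintchine}
\En\Big|\sum_{t=1}^Ty_t\Big|\ge\sigma\sqrt n\Big(\frac1{\sqrt3}-\frac1{10}\Big).
\end{align}
The adversary plays $(y_t,-y_t,0,\ldots,0)$ in the experts game, and $y_t$ times a fixed unit vector in the ball game. Every move has conditional mean zero. So every player has expected loss zero, and expected regret equal to the left side of \eqref{eq:khintchine}.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:budget}}]
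For the upper bound, let $n=\lfloor\rho^2\rfloor+1$. If $n>T$, then $r^*\le\sqrt T\le\rho$. Otherwise $\sqrt n>\rho$, so the definition of $\rho$ forces $B/\|a\|_{(n)}^2\le\rho^2$. Proposition~\ref{prop:energy} gives $Q\le580n+24\sqrt n\,\Gamma+36\rho^2$. In both cases $r^*\le C(1+\rho)$, and Theorem~\ref{thm:main} applies.

For the lower bound, let $n$ attain $\rho$ and use the adversary of the previous proof with $\sigma=\rho/(20\sqrt n)$. Now let $Z_t$ be the stack of all $T$ outputs that would result if all moves after round $t$ were zero. Switch to zero when $\|Z_t\|$ reaches $\sqrt B/2$. The $n$ increments of $Z$ have norm at most $\sigma\|a\|_{(n)}\le\sqrt{B/n}/20$. So the budget is never exceeded, and by Doob's inequality the switch has probability at most $1/100$. Conclude with \eqref{eq:khintchine}.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:blind}}]
Put $\ell=\log(eT)$. For $k\ge1$ let $R=\ell\sqrt k$. Call a history $x_{1:t}$ \emph{$k$-legal} if some unit vector $a\in\reals^k$ has $\sum_{j=k}^t(a*x(i))_j^2\le R^2$ for every $i$. Prefixes of $k$-legal histories are $k$-legal, so this is a deterministic constraint. We claim that its critical radius is at most $CR$. We may assume $k\le T$, since $r^*\le\sqrt T$.

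It is enough to show that $Q\le CR^2$ for excursions on which $\sum|m_t|\le R+1$ surely. Indeed, cut a general excursion each time the sum of $|m_t|$ since the last cut reaches $R$. Each piece is of this kind, and the expected number of pieces is at most $1+\Gamma/R$. Hence $Q\le CR^2+CR\Gamma$.

Consider such an excursion. Let $d_t=y_t-m_t$ for $s<t\le\tau$, and set $d_t=m_t=0$ at all other times. Then $|d_t|\le2$, and $Q\le Q_0+R+1$, where $Q_0=\En\sum d_t^2$. Define
\[
H=\max_I\sup_\omega\Big|\sum_{t\in I}d_te^{\mathrm i\omega t}\Big|,\qquad z_t(\omega)=\sum_{j=1}^{k-1}\cos(j\omega)\,d_{t-j},\qquad W(\omega)=\sum d_tz_t(\omega),
\]
where $I$ ranges over the intervals of at most $k$ rounds. Note that $|z_t(\omega)|\le H$.

\emph{A pathwise inequality.} Let $a$ be a filter that witnesses the $k$-legality of $x_{1:\tau}$, and let $\hat a$ be its Fourier transform. The measure $|\hat a(\omega)|^2d\omega/2\pi$ on $[0,2\pi]$ has mass one, and its cosine moments are the autocorrelations of $a$. Expanding the squared norm of the full convolution $a*d$ therefore gives
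\[
\sum d_t^2\le\|a*d\|^2+2\sup_\omega|W(\omega)| .
\]
On the rounds $s+k\le t\le\tau$ we have $a*d=a*y-a*m$. By Young's inequality, this part of $a*d$ has norm at most $R+\sum|m_t|\le2R+1$. The entries with $t<s+k$ depend only on the values of $d$ in one interval of at most $k$ rounds, and the same holds for the entries with $t>\tau$. By Parseval's identity, each of these two parts has norm at most $H$. Hence
\begin{align}
\label{eq:pathwise}
\sum d_t^2\le(2R+1)^2+2H^2+2\sup_\omega|W(\omega)| .
\end{align}
The filter, which may depend on the entire path, no longer appears.

\emph{Taking expectations.} Let $\Omega$ be a grid in $[0,2\pi]$ of mesh at most $T^{-3}$ and size at most $CT^3$. Restricting $\omega$ to $\Omega$ changes $H$ and $\sup|W|$ by at most $4$. Azuma's inequality and a union bound give $\Prob(H>H_0)\le T^{-2}$ for a suitable $H_0=C\sqrt{k\ell}\ge1$. Since $H\le2T$, it follows that $\En H^2\le H_0^2+4$.

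Define $\bar W$ like $W$, but with $z_t$ clipped to $[-H_0,H_0]$. The two agree unless $H>H_0$, and $|W|\le4T^2$ always. Take $\lambda=1/(4H_0^2)$. Since $e^u\le1+u+u^2$ for $|u|\le1$, each of the variables
\[
\exp\Big(\pm\lambda\bar W(\omega)-\lambda^2H_0^2\sum\En_{t-1}d_t^2\Big)
\]
has expectation at most one. Summing over both signs and $\omega\in\Omega$, and using Jensen's inequality, we obtain
\[
\En\sup_\omega|W(\omega)|\le8+4H_0^2\log(2|\Omega|)+Q_0/4 .
\]
Now \eqref{eq:pathwise} gives $Q_0\le CR^2+Q_0/2$. This proves the claim.

\emph{The strategy.} Padding a filter with zeros shows that a $k$-legal history is $k'$-legal for all $k'\ge k$. At any time, let $j$ be least such that the current history is $4^j$-legal. Play the strategy of Theorem~\ref{thm:main} for that constraint, and start a new window whenever $j$ increases. The regret on the window for a given $j$ is at most $C\Lambda2^j\ell$, plus at most $2$ for the round on which the constraint fails. Regret is subadditive over windows, so the total is at most $C\Lambda2^J\ell$, where $J$ is the final value of $j$.

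Suppose a unit filter of length $k$ makes the first term in the theorem equal to $\beta$. Then the sequence is $4^j$-legal as soon as $4^j\ge k$ and $2^j\ell\ge\beta$. Hence $2^J\ell\le2\max\{\ell\sqrt k,\beta\}$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:finite}}]
Suppose there is a standing tie. Start its chain from $\lambda$ and run it for $T-|\Z|$ rounds. Then $\Gamma=0$ and $Q=\gamma(T-|\Z|)$ for some $\gamma>0$ independent of $T$. Some starting state in the support of $\lambda$ has at least this value of $Q$, and a legal history of length at most $|\Z|$ reaches it. So $\sqrt{\gamma(T-|\Z|)}\le r^*\le\sqrt T$, and Theorem~\ref{thm:main} gives $\Val_T^*=\Theta(\sqrt T)$.

Suppose there is no standing tie, and fix $f,g$. Consider the families $(\pi_z,\kappa_z)_{z\in\Z}$ that satisfy the following conditions.
\begin{itemize}
\item Each $\pi_z$ is a nonnegative multiple of an element of $\PD(z)$.
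\item For every $z$ and $f'\in\F$, we have $\kappa_z\ge\sum_x\pi_z(x)\big(\frac{f(x)+g(x)}2-f'(x)\big)$.
\item For every $z$, the mass of $\pi_z$ differs by at most $1$ from the sum of $\pi_{z'}(x)$ over the transitions $(z',x)$ that lead to $z$.
\end{itemize}
These families form a polyhedron that does not depend on $T$. On it define the linear functionals
\[
\tilde Q=\sum_{z,x}\pi_z(x)\Big(\frac{f(x)-g(x)}2\Big)^2,\qquad\tilde\Gamma=\sum_z\kappa_z .
\]
Averaging the second condition over $f'\in\{f,g\}$ shows that each $\kappa_z$ is nonnegative. Every excursion gives a point of the polyhedron with $\tilde Q=Q$ and $\tilde\Gamma=\Gamma$: let $\pi_z$ and $\kappa_z$ be the expected sums of $p_t$ and $c_t$ over the rounds played in state $z$.

The polyhedron is the sum of a polytope and its recession cone, and the cone is finitely generated. It consists of the families in which the two masses in the third condition are equal. An element of the cone with $\tilde\Gamma=0$ and $\tilde Q>0$ is, after normalization, exactly a standing tie for $f,g$. Its existence is a linear feasibility problem, which proves the last assertion of the theorem.

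Since there is no such element, some constant $A\ge1$ has $\tilde Q\le A\tilde\Gamma$ on all generators of the cone and $\tilde Q\le A$ on the polytope. Thus $Q\le A+A\Gamma$ for every excursion and every horizon. There are finitely many pairs, so $r^*$ is bounded, and Theorem~\ref{thm:main} completes the proof.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AABR09} J.~Abernethy, A.~Agarwal, P.~L. Bartlett, and A.~Rakhlin. A stochastic view of optimal regret through minimax duality. In \emph{COLT}, 2009.

\bibitem{BM06} P.~L. Bartlett and S.~Mendelson. Empirical minimization. \emph{Probability Theory and Related Fields}, 135, 2006.

\bibitem{BNR23} B.~Bilodeau, J.~Negrea, and D.~M. Roy. Relaxing the i.i.d.\ assumption: Adaptively minimax optimal regret via root-entropic regularization. arXiv:2007.06552, 2020.

\bibitem{BK25} M.~Blanchard and S.~Kpotufe. Distributionally-constrained adversaries in online learning. arXiv:2506.10293, 2025.

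\bibitem{BSR26} M.~Blanchard, A.~Shetty, and A.~Rakhlin. Characterizing online and private learnability under distributional constraints via generalized smoothness. arXiv:2602.20585, 2026.

\bibitem{BDGR22} A.~Block, Y.~Dagan, N.~Golowich, and A.~Rakhlin. Smoothed online learning is as easy as statistical learning. In \emph{COLT}, 2022.

\bibitem{Burkholder91} D.~L. Burkholder. Explorations in martingale theory and its applications. In \emph{\'Ecole d'\'Et\'e de Probabilit\'es de Saint-Flour XIX}. Springer, 1991.

\bibitem{Cevher23} V.~Cevher, A.~Cutkosky, A.~Kavis, G.~Piliouras, S.~Skoulakis, and L.~Viano. Alternation makes the adversary weaker in two-player games. In \emph{NeurIPS}, 2023.

\bibitem{Chiang12} C.-K. Chiang, T.~Yang, C.-J. Lee, M.~Mahdavi, C.-J. Lu, R.~Jin, and S.~Zhu. Online optimization with gradual variations. In \emph{COLT}, 2012.

\bibitem{DFG21} C.~Daskalakis, M.~Fishelson, and N.~Golowich. Near-optimal no-regret learning in general games. In \emph{NeurIPS}, 2021.

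\bibitem{EGMRW15} T.~van Erven, P.~Gr\"unwald, N.~Mehta, M.~Reid, and R.~Williamson. Fast rates in statistical and online learning. \emph{Journal of Machine Learning Research}, 16, 2015.

\bibitem{FRS17} D.~J. Foster, A.~Rakhlin, and K.~Sridharan. ZigZag: A new approach to adaptive online learning. In \emph{COLT}, 2017.

\bibitem{HRS24} N.~Haghtalab, T.~Roughgarden, and A.~Shetty. Smoothed analysis with adaptive adversaries. \emph{Journal of the ACM}, 71(3), 2024.

\bibitem{HLLZ25} S.~Hait, P.~Li, H.~Luo, and M.~Zhang. Alternating regret for online convex optimization. In \emph{COLT}, 2025.

\bibitem{HK10} E.~Hazan and S.~Kale. Extracting certainty from uncertainty: Regret bounded by variation in costs. \emph{Machine Learning}, 80, 2010.

\bibitem{KGE16} W.~M. Koolen, P.~Gr\"unwald, and T.~van Erven. Combining adversarial guarantees and stochastic fast rates in online learning. In \emph{NIPS}, 2016.

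\bibitem{NT97} F.~Nazarov and S.~Treil. The hunt for a Bellman function: Applications to estimates for singular integral operators and to other classical problems of harmonic analysis. \emph{St.\ Petersburg Mathematical Journal}, 8(5), 1997.

\bibitem{Pinelis94} I.~Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. \emph{Annals of Probability}, 22(4), 1994.

\bibitem{RSS12} A.~Rakhlin, O.~Shamir, and K.~Sridharan. Relax and randomize: From value to algorithms. In \emph{NIPS}, 2012.

\bibitem{RS13} A.~Rakhlin and K.~Sridharan. Online learning with predictable sequences. In \emph{COLT}, 2013.

\bibitem{RST11} A.~Rakhlin, K.~Sridharan, and A.~Tewari. Online learning: Stochastic and constrained adversaries. arXiv:1104.5070, 2011.

\bibitem{SL14} J.~Steinhardt and P.~Liang. Adaptivity and optimism: An improved exponentiated gradient algorithm. In \emph{ICML}, 2014.

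\end{thebibliography}

\end{document}
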